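\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Hardness of joint sparse approximation\\ with random coefficients}
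\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of inference in the joint sparse model, where $L$ signals (modalities) are built from dictionaries of $N$ atoms on a common support of size $k$. The dictionaries and the support are arbitrary, but the coefficients are drawn at random after both are fixed. We first consider noise-free signals with random signs and equal mean energies. For every fixed integer $F\ge1$ and every $\rho<1/(2F+1)$, we prove that finding $Fk$ atoms with relative squared error $\rho$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. A greedy algorithm has expected error at most $1/(F+1)$, so it is optimal within a factor of two. When the dictionaries may differ, the lower bound holds for every fixed $L$ and persists with $k^{1-\delta}$ modalities, whereas order $k\log N$ modalities reduce the greedy error to $2e^{-F/3}$. We then treat every non-constant, efficiently samplable sub-Gaussian coefficient law, including the Gaussian, for any fixed number of signals in one dictionary. Under bounded adversarial noise, no polynomial-time algorithm comes within constant factors of both the sparsity and the noise level, unless $\mathrm{NP}=\mathrm{RP}$. The proofs use secret sharing to generate a correctly distributed signal without knowing its support.
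\end{abstract}

\section{Introduction}

Sensors that observe one scene often record signals with the same few causes. To\v{s}i\'c and Drewes~\cite{TD} modeled intensity and depth in this way: each modality has its own dictionary and its own coefficients, and binary variables decide which atoms are active in both. Because inference of these variables is a combinatorial problem, they relaxed it to a convex program, Joint Basis Pursuit (JBP), and analyzed it under the restricted isometry property. A learned dictionary need not have this property. One would therefore like to know what efficient inference can achieve in an arbitrary dictionary.

The usual answer is that sparse approximation is NP-hard~\cite{Nat,DMA}. This concerns signals whose coefficients are chosen together with the dictionary, so that the atoms add up to a prescribed vector. In a generative model the coefficients are random, and random coefficients are known to improve the guarantees of joint sparse recovery considerably~\cite{GRSV,ER,HB}. Moreover, sparse regression was recently shown to be tractable for essentially arbitrary matrices when the \emph{support} is random~\cite{CMS}. It is natural to hope that random \emph{coefficients} remove the hardness as well, in particular when several modalities supply independent draws.

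This paper shows that they do not, and finds the number of modalities at which this changes. Throughout, the dictionaries and the support of size $k$ are worst-case. An algorithm may select any $Fk$ atoms, where $F$ is a constant, and lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$. For noise-free signals with random signs and equal mean energies, the best relative squared error achievable in polynomial time lies between $1/(2F+1)$ and $1/(F+1)$ (Theorems~\ref{thm:signs} and~\ref{thm:greedy}). This holds for one modality, and for two or even $k^{1-\delta}$ modalities with different dictionaries. With order $k\log N$ modalities, the error becomes exponentially small in $F$. Hardness is also not an artifact of equal magnitudes. If bounded adversarial noise is allowed, Gaussian and other sub-Gaussian coefficients admit no constant-factor approximation, even when any fixed number of independent signals is observed in the same dictionary (Theorem~\ref{thm:gauss}). The lower bounds apply to all polynomial-time algorithms, and hence to JBP or Group Lasso followed by any efficient rounding.

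Section~\ref{sec:why} describes the obstacle that random coefficients pose for a reduction. Section~\ref{sec:model} defines the model and the problem we reduce from. The lower bound for random signs is proved in Section~\ref{sec:signs}, and the upper bounds in Section~\ref{sec:greedy}. Section~\ref{sec:gauss} treats general coefficient laws, and Section~\ref{sec:prior} compares the results with prior art.

\section{Why aren't existing reductions enough?}\label{sec:why}

Given a hard instance $\by=\sum_{j\in\cS}\bphi_j$, one might flip the columns at random and write $\by=\sum_{j\in\cS}a_j(a_j\bphi_j)$ with $a_j=\pm1$. The coefficients are now uniform signs. However, the dictionary depends on them, so this says nothing about signs drawn after the dictionary is fixed.

One might instead keep the dictionary and draw new signs. A standard reduction~\cite{ABSS} forces two atoms to agree on a value $\beta$ by giving them the entries $+1$ and $-1$ in a row indexed by $\beta$. If both coefficients equal one, the entries cancel and $\beta$ stays hidden. With random signs they fail to cancel half of the time, and the signal displays $\beta$. A reduction could not produce this signal without already knowing much of the solution.

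We therefore need a dictionary in which the law of the signal does not depend on the solution, although every sparse approximation of the signal still encodes one. We split $\beta$ into two shares, each of which is uninformative on its own. One share is multiplied by the sum of the two signs and the other by their difference, so exactly one of them is visible. What remains is to stop an algorithm from imitating agreement by combining many atoms with real coefficients. For this we take the shares to be the endpoints of an edge in a graph without short cycles.

\section{Random-coefficient model}\label{sec:model}

We write vectors and matrices in bold, and a superscript $\ell$ refers to a modality. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\mathbf{1}_i$ is the $i$-th coordinate vector. Algorithms may be randomized, and their inputs are rational.

Dictionaries $\bPhi^1,\dots,\bPhi^L$ with $N$ columns each and a support $\cS\subseteq\{1,\dots,N\}$ of size $k$ are fixed first. Independent coefficients $a_j^\ell$ are then drawn, and the signals are
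\begin{equation}\label{eq:model}
\by^\ell=\sum_{j\in\cS}a_j^\ell\bphi_j^\ell+\boldsymbol{\eta}^\ell,\qquad \ell=1,\dots,L .
\end{equation}
An algorithm receives the dictionaries, the signals and $k$, and returns a set $\cT$ of atoms. It need not find $\cS$. We write $\br^\ell(\cT)$ for the component of $\by^\ell$ orthogonal to the span of $\{\bphi_j^\ell\}_{j\in\cT}$.

\begin{definition}\label{def:sign}
In the \emph{sign model}, the $a_j^\ell$ are uniform on $\{-1,1\}$, there is no noise, and all modalities have the same mean energy $\E\|\by^\ell\|^2=f_0^2>0$. The error of $\cT$ is
\[
\err(\cT)=\frac{1}{Lf_0^2}\sum_{\ell=1}^L\|\br^\ell(\cT)\|^2 .
\]
\end{definition}

Atoms need not be normalized, so this includes arbitrary fixed magnitudes with random signs. Note that $\err(\cS)=0$.

Our reductions start from the following problem. An \emph{agreement instance} has $k$ slots, a finite label set $\Lambda$, and $M$ tests. A test $e$ consists of $t$ distinct slots $u_{e,1},\dots,u_{e,t}$ and maps $\pi_{e,1},\dots,\pi_{e,t}:\Lambda\to\Z_q$. Every slot lies in exactly $D$ tests, so $Dk=tM$. A label $\lambda$ at slot $u_{e,i}$ gives test $e$ the \emph{value} $\pi_{e,i}(\lambda)$. The instance is \emph{satisfiable} if some labeling gives every test $t$ equal values. It is \emph{$s$-unsatisfiable} if, under every labeling, at most $sM$ tests receive two equal values.

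\begin{lemma}\label{lem:pcp}
For all $t\ge2$ and $s>0$ there are constants $|\Lambda|$, $q\ge2$ and $D$ for which it is NP-hard to distinguish satisfiable from $s$-unsatisfiable instances.
\end{lemma}
\begin{proof}
We use the repeated clause-variable game~\cite{Raz}, \cite[Sec.~2]{Feige}. There is $\gamma<1$ such that the following is NP-hard for every fixed $r$. We are given a simple bipartite graph with left degree $3^r$ and right degree $5^r$, and on each edge a map from $7^r$ left labels to $2^r$ right labels. We must decide whether some labeling respects all the maps, or every labeling respects at most a fraction $\gamma^r$ of them.

Choose $r$ with $5^r\ge t$ and $t^2\gamma^r\le s$. The slots are the left vertices. Form one test for each right vertex and each ordered $t$-tuple of its distinct neighbors, using the maps on those edges. The first case gives a satisfiable instance. In the second case, fix a labeling of the slots. Two distinct random neighbors of a right vertex agree with probability at most the relative frequency of the most common value there. These frequencies average at most $\gamma^r$. A union bound over pairs completes the proof.
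\end{proof}

In our dictionaries each atom belongs to a slot and carries a label, so it gives a value to each test of that slot. For a set $\cT$ of atoms, let $n_e$ count its atoms in the slots of $e$. Given an integer $H$, call $e$ \emph{split} if $n_e\le H$ and no two atoms of $\cT$ in different slots of $e$ give it the same value.

\begin{lemma}\label{lem:split}
If $|\cT|\le Fk$, then the average of $n_e$ is at most $tF$. If the instance is also $s$-unsatisfiable, then all but a fraction $tF/H+sH^2$ of the tests are split.
\end{lemma}
\begin{proof}
We have $\sum_en_e=D|\cT|\le tFM$, so at most a fraction $tF/H$ of the tests have $n_e>H$. Independently for each slot, use the label of a uniformly random atom of $\cT$ in that slot, or any label if there is none. A test with $n_e\le H$ that is not split receives two equal values with probability at least $H^{-2}$. There are thus at most $sH^2M$ such tests.
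\end{proof}

\section{Hiding a solution from random signs}\label{sec:signs}

Take an agreement instance with $t=2$. Let $\mathcal{G}$ be a $q$-regular bipartite graph with no cycle of length at most $H$, for example the bipartite double cover of a $q$-regular graph of girth larger than $H$~\cite{ES}. Its edges can be partitioned into $q$ perfect matchings, which we number by $\Z_q$. For an edge $x$, let $\sigma(x)$ be the number of its matching, and let $c_+(x)$ and $c_-(x)$ be its endpoints on the two sides. Define vectors indexed by the vertices of $\mathcal{G}$:
\begin{equation}\label{eq:psi}
\bpsi(1,x)=\mathbf{1}_{c_+(x)}+\mathbf{1}_{c_-(x)},\qquad
\bpsi(2,x)=\mathbf{1}_{c_+(x)}-\mathbf{1}_{c_-(x)} .
\end{equation}

\textit{The dictionary} has a separate group of rows for each test. An atom is specified by a slot $u$, a label $\lambda$, and, for each test $e$ with $u=u_{e,i}$, an element $x_e$ with $\sigma(x_e)=\pi_{e,i}(\lambda)$. The atom equals $\bpsi(i,x_e)$ on the rows of each such test and is zero elsewhere. We include all such atoms. Each slot has a constant number of them, so $N=O(k)$.

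\textit{The planted support} is defined when the instance is satisfiable. Fix a satisfying labeling, and let $\beta_e$ be the common value of test $e$. Choose the $x_e$ independently and uniformly subject to $\sigma(x_e)=\beta_e$. Let $\cS$ contain, for each slot, the atom specified by its label and these $x_e$. Then $|\cS|=k$. These atoms are orthogonal, because $\bpsi(1,x)\perp\bpsi(2,x)$.

\textit{The simulated signal} is defined for every instance. Draw a uniform sign for each slot. For a test whose slots have signs $a_1,a_2$, pick a uniform vertex $w_e$ on the side of $c_+$ if $a_1=a_2$, and on the side of $c_-$ otherwise. Set the signal to $2a_1\mathbf{1}_{w_e}$ on the rows of this test. Its squared norm is always $4M$.

\begin{lemma}\label{lem:sim}
For a satisfiable instance, draw the planted support and then independent uniform signs. The resulting signal has exactly the law of the simulated signal.
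\end{lemma}
\begin{proof}
On the rows of $e$ the signal is $(a_1+a_2)\mathbf{1}_{c_+(x_e)}+(a_1-a_2)\mathbf{1}_{c_-(x_e)}$. One coefficient is zero and the other is $2a_1$. Given the signs, the $x_e$ are independent, and each is uniform on a perfect matching. The visible endpoint is therefore uniform on its side.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $\by$ be a simulated signal and let $e$ be split for $\cT$. On the rows of $e$, every linear combination of atoms of $\cT$ has squared distance at least $4/(n_e+1)$ from $\by$.
\end{lemma}
\begin{proof}
The two slots use different values, and hence different edges. On these rows the combination is therefore $\sum_x\alpha_x\bpsi(i_x,x)$, where $x$ runs over at most $n_e\le H$ distinct edges. These edges form a forest. Consider the tree containing $w_e$, which may be a single vertex, and root it at $w_e$.

Let $r_w$ be the residual at vertex $w$, and let $b_w$ be the sum of $|\alpha_x|$ over the edges from $w$ to its children. The signal has modulus two at the root and is zero elsewhere. Thus $2\le|r_w|+b_w$ at the root, and $|\alpha_x|\le|r_w|+b_w$ at any other vertex $w$ with parent edge $x$. When we add these inequalities, each $|\alpha_x|$ in the tree appears once on each side. This leaves $2\le\sum_w|r_w|$, with at most $n_e+1$ terms. The Cauchy--Schwarz inequality gives the claim.
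\end{proof}

\begin{theorem}\label{thm:signs}
Fix an integer $F\ge1$ and a number $\rho<1/(2F+1)$. Suppose that a polynomial-time algorithm returns, for all dictionaries and supports in the sign model, a set $\cT$ with
\[
|\cT|\le Fk\qquad\text{and}\qquad\err(\cT)\le\rho
\]
with probability at least $1/N$. Then $\mathrm{NP}=\mathrm{RP}$.

This remains true if the algorithm only has to succeed when $N=O(k)$, all dictionary entries lie in $\{0,\pm1\}$, the atoms of $\cS$ are orthogonal in each modality, and either
\begin{enumerate}
\item[(a)] $L$ is any prescribed constant, or
\item[(b)] $L\ge k^{1-\delta}$, for any prescribed $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $\rho$ rational. Choose $H$, and then $s$, so that $2F/H+sH^2<1/(2F+1)-\rho$.

First let $L=1$. Given an instance from Lemma~\ref{lem:pcp}, build the dictionary, draw a simulated signal and run the algorithm. Accept if its output satisfies both bounds, with $f_0^2=4M$. This takes polynomial time. If the instance is satisfiable, the algorithm succeeds with probability at least $1/N$ for each planted support. By Lemma~\ref{lem:sim} we accept with at least this probability, up to the exponentially small error of sampling vertices with fair coins.

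If the instance is $s$-unsatisfiable, Lemmas~\ref{lem:split} and~\ref{lem:forest} and Jensen's inequality show that every $\cT$ with $|\cT|\le Fk$ has
\[
\err(\cT)\ge\frac1M\sum_{e\text{ split}}\frac1{n_e+1}
\ge\frac1{2F+1}-\frac{2F}{H}-sH^2>\rho .
\]
So we never accept. Repeating the procedure $O(N)$ times gives an RP algorithm.

For larger $L$, apply the construction to the disjoint union of $L$ copies of an instance with $k_0$ slots, so that $k=Lk_0$. The union is satisfiable or $s$-unsatisfiable whenever the instance is. Let modality $\ell$ consist of the rows of copy $\ell$, on which the atoms of the other copies vanish. The joint law of the signals and the value of $\err(\cT)$ are the same as for the union viewed as one modality. This proves (a), and the choice $L=k_0^{\lceil1/\delta\rceil}$ proves (b).
\end{proof}

Taking $\rho=0$ shows that an exact representation within any constant factor of the true sparsity is hard to find. By Markov's inequality, the theorem also excludes an expected error of at most $\rho$.

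\section{Greedy pursuit with few and many modalities}\label{sec:greedy}

We now show that both the error level and the number of modalities in Theorem~\ref{thm:signs} are nearly the best possible. We use simultaneous orthogonal least squares, cf.~\cite{CREK}. It starts from $\cT=\emptyset$ and repeatedly adds the atom that most reduces $\sum_\ell\|\br^\ell(\cT)\|^2$.

Let $\bv_j^\ell(\cT)$ be the component of $\bphi_j^\ell$ orthogonal to the atoms of $\cT$ in modality $\ell$, and put
\[
V(\cT)=\frac1{Lf_0^2}\sum_{\ell=1}^L\sum_{j\in\cS}\|\bv_j^\ell(\cT)\|^2 .
\]
For a fixed set $\cT$ we have $V(\cT)=\E\err(\cT)\le1$.

\begin{lemma}\label{lem:step}
In the sign model, a greedy step from a set $\cT$ with $\err(\cT)>0$ reduces the error by at least $\err(\cT)^2/(kV(\cT))$.
\end{lemma}
\begin{proof}
Adding atom $j$ reduces $\|\br^\ell\|^2$ by $\langle\br^\ell,\bv_j^\ell\rangle^2/\|\bv_j^\ell\|^2$, which we read as zero if $\bv_j^\ell=\mathbf{0}$. Since $\br^\ell=\sum_{j\in\cS}a_j^\ell\bv_j^\ell$,
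\[
\Big(\sum_\ell\|\br^\ell\|^2\Big)^2
=\Big(\sum_{\ell,\,j\in\cS}a_j^\ell\langle\br^\ell,\bv_j^\ell\rangle\Big)^2
\le Lf_0^2\,V(\cT)\sum_{j\in\cS}\sum_\ell\frac{\langle\br^\ell,\bv_j^\ell\rangle^2}{\|\bv_j^\ell\|^2}.
\]
Hence one of the $k$ atoms of $\cS$ achieves the stated reduction.
\end{proof}

\begin{theorem}\label{thm:greedy}
In the sign model, with any dictionaries and support, let $\cT$ be the result of $Fk$ greedy steps, where $F\ge1$ is an integer.
\begin{enumerate}
\item[(a)] For every $L$, we have $\E\err(\cT)\le1/(F+1)$.
\item[(b)] If $L\ge6Fe^{F/3}k\ln(N+1)$, then $\err(\cT)\le2e^{-F/3}$ with probability at least $1-2/L-(N+1)^{-Fk}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E_n$ be the error after $n$ steps. Lemma~\ref{lem:step} gives $E_{n+1}\le E_n-E_n^2/k$, so $1/E_{n+1}\ge1/E_n+1/k$ while the error is positive. Therefore $E_{Fk}\le E_0/(1+FE_0)$. This bound is concave in $E_0$, and $\E E_0=1$, which proves (a).

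For (b), fix a set $\cT'$ and let $X_\ell=\|\br^\ell(\cT')\|^2/f_0^2$, with mean $m_\ell\le1$. Expanding the fourth moment of a sum with random signs gives $\E X_\ell^2\le3m_\ell^2\le3m_\ell$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
\[
\E e^{-X_\ell/3}\le1-m_\ell/6\le e^{-m_\ell/6}.
\]
The $X_\ell$ are independent. By Markov's inequality, except with probability $e^{-z}$,
\begin{equation}\label{eq:uniform}
V(\cT')\le2\err(\cT')+6z/L .
\end{equation}
Take $z=2Fk\ln(N+1)$, so that $6z/L\le2e^{-F/3}$. There are at most $(N+1)^{Fk}$ sets of size at most $Fk$, so \eqref{eq:uniform} holds for all of them except with probability $(N+1)^{-Fk}$. By Chebyshev's inequality, $E_0\le2$ except with probability $2/L$.

On these events, $V\le3E_n$ as long as $E_n>2e^{-F/3}$. Each such step multiplies the error by at most $1-1/(3k)$, by Lemma~\ref{lem:step}. The claim follows from $2(1-1/(3k))^{Fk}\le2e^{-F/3}$.
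\end{proof}

For $F\ge12$ we have $2e^{-F/3}<1/(2F+1)$. For an error level between these two numbers, and $N$ polynomial in $k$, the problem is hard with $k^{1-\delta}$ modalities and tractable with order $k\log k$ of them.

\section{Gaussian and other coefficient laws}\label{sec:gauss}

The construction of Section~\ref{sec:signs} has two special features. It uses exact cancellation between equal magnitudes, and each atom is visible in only one modality. Both can be removed if we allow bounded noise, as the constraints of JBP do.

Call a law on $\R$ \emph{admissible} if it has the following properties. It is not a point mass. It satisfies $\Pr(|a|>z)\le2e^{-z^2/K}$ for some $K$ and all $z\ge0$. Finally, for each fixed finite partition of $\R$ into intervals with rational endpoints, the interval containing $a$ can be sampled to total variation error $1/n$ in time polynomial in $n$. Examples are the standard Gaussian, the uniform law on $[0,1]$ or $[-1,1]$, and random signs.

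\begin{theorem}\label{thm:gauss}
Fix an admissible law and integers $L,F,B\ge1$. Consider model~\eqref{eq:model} with one dictionary $\bPhi^1=\dots=\bPhi^L$ and independent coefficients from this law. The noise may depend on the support and the coefficients, and satisfies $\sum_\ell\|\boldsymbol{\eta}^\ell\|^2\le\epsilon^2$ for a given $\epsilon>0$. Suppose that a polynomial-time algorithm returns, for every dictionary, support, $\epsilon$ and such noise, a set $\cT$ with
\[
|\cT|\le Fk\qquad\text{and}\qquad\min_\ell\|\br^\ell(\cT)\|\le B\epsilon
\]
with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The true support fits all $L$ signals within $\epsilon$, yet it is hard to fit even one of them. The proof is in the Appendix. It replaces the two sign patterns by a fine net of coefficient matrices, with one share for each net point. A value must then stay hidden when all shares but one are visible. The graph of large girth is replaced by a finite group in which small configurations of cosets can be lifted to a tree.

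\section{Relation to prior art}\label{sec:prior}

We know of no earlier NP-hardness result for sparse approximation in which the coefficients are drawn independently after the dictionary and the support are fixed. The closest work falls into three groups.

\textit{Worst-case hardness results} begin with Natarajan~\cite{Nat} and Davis, Mallat and Avellaneda~\cite{DMA}. Building on Arora et al.~\cite{ABSS}, Amaldi and Kann~\cite{AK} excluded sparsity factors $2^{\log^{1-\delta}N}$ under a quasi-polynomial hardness assumption. Foster, Karloff and Thaler~\cite{FKT} obtained such factors for approximate fits. The role of conditioning is studied in~\cite{ZWJ,LMW}. The factors in~\cite{AK,FKT} are larger than ours, but these works leave the choice of coefficients to the adversary. Gupte, Vafa and Vaikuntanathan~\cite{GVV} derived average-case hardness from lattice problems, including for essentially isotropic Gaussian matrices in a regime with many solutions. Our dictionaries are worst-case, and in exchange we assume only $\mathrm{NP}\ne\mathrm{RP}$.

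\textit{Average-case recovery guarantees} for several signals were given by Gribonval et al.~\cite{GRSV} and by Eldar and Rauhut~\cite{ER}. Heckel and B\"olcskei~\cite{HB} analyzed model~\eqref{eq:model} with different dictionaries and independent sub-Gaussian coefficients. These guarantees restrict the correlations between atoms. Subspace methods avoid such restrictions, but use a common dictionary and $k$ linearly independent signals~\cite{DE}. Theorems~\ref{thm:signs} and~\ref{thm:gauss} show that, with few modalities, guarantees of this strength cannot hold for all dictionaries and supports. Chandrasekaran, Meka and Stavropoulos~\cite{CMS} treat the complementary model of random supports and arbitrary coefficients. Their goal is prediction, whereas our lower bounds concern algorithms that return a sparse set.

\textit{The proof techniques} have several sources. Simulating an observation without a witness is the principle of zero-knowledge proofs~\cite{GMW}, and protecting wires by secret sharing is the principle of private circuits~\cite{ISW}. Tests in which any two agreeing values count as success are due to Feige~\cite{Feige}. Theorem~\ref{thm:greedy}(a) is the classical greedy estimate of DeVore and Temlyakov~\cite{DT} adapted to our model. The finite groups in the Appendix come from a theorem of Herwig and Lascar~\cite{HL}, and related groups were constructed by Otto~\cite{Otto}. The new ingredient is a sharing scheme in which the random coefficients themselves erase one share, and which stays sound against sparse real linear combinations.

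\section{Conclusion}

We have shown that, unless $\mathrm{NP}=\mathrm{RP}$, random coefficients do not make sparse approximation tractable for worst-case dictionaries and supports. In the sign model with few modalities, greedy pursuit with $Fk$ atoms has the best possible error up to a factor of two. For different dictionaries of polynomial size, the transition to exponentially small error occurs at $k^{1\pm o(1)}$ modalities. Our hard dictionaries are highly coherent and are not meant to resemble learned ones. The sparsity factors are constants, and the result for continuous laws uses adversarial noise. The exact optimal error in the sign model remains open.

\appendix[Proof of Theorem~\ref{thm:gauss}]

We first construct the sharing scheme. Let $\Gamma$ be the free group on $g_1,\dots,g_Q$. Let $\sigma:\Gamma\to\Z_q$ be the homomorphism that sends every generator to $1$, and put $\Gamma_0=\ker\sigma$. For $1\le d\le Q$, let $\Gamma_d$ be generated by all $g_p$ with $p\ne d$. All these subgroups are finitely generated, $\Gamma_0$ because it has finite index.

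We use the following case of the theorem of Herwig and Lascar~\cite[Thm.~3.3]{HL}.

\begin{quote}
Let $\Gamma_0,\dots,\Gamma_Q$ be finitely generated subgroups of a free group $\Gamma$ of finite rank. Consider finitely many equations in unknowns $z_j\in\Gamma$, each of the form $z_j\Gamma_d=z_{j'}\Gamma_d$ or $z_j\Gamma_d=g\Gamma_d$ with $g\in\Gamma$ given. If the system has no solution, then there are finite-index subgroups $\Gamma'_d\supseteq\Gamma_d$ such that it still has no solution when each $\Gamma_d$ is replaced by $\Gamma'_d$.
\end{quote}

For an element $x$ of a quotient of $\Gamma$, let its \emph{share} $c_d(x)$ be its left coset with respect to the image of $\Gamma_d$, for $1\le d\le Q$.

\begin{lemma}\label{lem:lift}
For all $Q,q,H$ there is a finite quotient $\cX$ of $\Gamma$, through which $\sigma$ factors, with two properties.
\begin{enumerate}
\item[(i)] If $x\in\cX$ is uniform subject to $\sigma(x)=\beta$, then for each $p$ the law of $(c_d(x))_{d\ne p}$ does not depend on $\beta$.
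\item[(ii)] For any $x_0,\dots,x_n\in\cX$ with $n\le H$, there are $z_0,\dots,z_n\in\Gamma$ such that $\sigma(z_j)=\sigma(x_j)$, and $z_j\Gamma_d=z_{j'}\Gamma_d$ whenever $c_d(x_j)=c_d(x_{j'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The requirements in (ii) form a system of the above kind, since $\sigma(z_j)=\beta$ means $z_j\Gamma_0=g_1^\beta\Gamma_0$, where $0\le\beta<q$. There are finitely many possible systems of this form in at most $H+1$ unknowns. Apply the theorem to each one that has no solution. Choose a normal subgroup $\Gamma^*$ of finite index that lies in $\Gamma_0$ and in all the resulting $\Gamma_d'$, and put $\cX=\Gamma/\Gamma^*$.

Given $x_0,\dots,x_n$, any representatives solve the associated system with $\Gamma_d$ replaced by $\Gamma_d\Gamma^*$. If this system were among the unsolvable ones, they would also solve it for its subgroups $\Gamma'_d\supseteq\Gamma_d\Gamma^*$, a contradiction. This proves (ii).

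For (i), the bijection $x\mapsto xg_p$ increases $\sigma$ by one and preserves $c_d$ for every $d\ne p$.
\end{proof}

Next, let $\mathcal{W}_1,\dots,\mathcal{W}_Q$ be subspaces of $\R^t$ such that, for some $\theta<1$,
\begin{equation}\label{eq:flat}
\|\bw\|_\infty\le\theta\|\bw\|_1\qquad\text{for all }\bw\in\mathcal{W}_d\text{ and all }d .
\end{equation}
Let $\bR_d$ be the orthogonal projector onto $\mathcal{W}_d^\perp$. We replace the vectors~\eqref{eq:psi} by vectors made of blocks in $\R^t$. There is one block indexed by $0$, and one for each pair $(d,c)$, where $c$ is a possible value of $c_d$. For $1\le i\le t$ and $x\in\cX$, the vector $\bpsi(i,x)$ has $\mathbf{1}_i$ in block $0$, has $\bR_d\mathbf{1}_i$ in block $(d,c_d(x))$ for every $d$, and is zero elsewhere. To \emph{erase share $p$} from a vector means to set all its blocks $(p,c)$ to zero.

\begin{lemma}\label{lem:tree}
Let $\ba\in\R^t$ and $x_0\in\cX$, and let $\by$ be $\sum_ia_i\bpsi(i,x_0)$ with some share $p$ erased. Let $(i_1,x_1),\dots,(i_n,x_n)$, with $n\le H$, be such that $\sigma(x_j)=\sigma(x_{j'})$ implies $i_j=i_{j'}$. Then for all real $\alpha_j$,
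\[
r:=\Big\|\by-\sum_{j=1}^n\alpha_j\bpsi(i_j,x_j)\Big\|\ge\frac{(1-\theta)^H\|\ba\|_1}{(2H+1)\sqrt{tH}} .
\]
\end{lemma}
\begin{proof}
Take $z_0,\dots,z_n$ from Lemma~\ref{lem:lift}(ii). The Cayley graph of $\Gamma$, with an edge of color $d$ between $z$ and $zg_d$, is a tree. Root it at $z_0$. A \emph{branch} is a vertex, called its top, together with all its descendants. For a branch $\cB$ define
\[
\bff(\cB)=\sum_{j\ge1:\,z_j\in\cB}\alpha_j\mathbf{1}_{i_j},
\]
and let $\nu(\cB)$ be the number of terms in this sum. Put $\tau=\sqrt{tH}\,r$.

We first show that each branch has an index $d$ with $\|\bR_d\bff(\cB)\|_1\le\tau$. If $\cB\ne\Gamma$, let $d$ be the color of the edge above its top. The left cosets of $\Gamma_d$ are the components that remain when all edges of color $d$ are deleted, so $\cB$ is a union of such cosets. By Lemma~\ref{lem:lift}(ii), whether $z_j$ lies in $\cB$ depends only on $c_d(x_j)$, and it does not when $c_d(x_j)=c_d(x_0)$. Hence $\bR_d\bff(\cB)$ is the sum of at most $H$ distinct blocks of $\sum_j\alpha_j\bpsi(i_j,x_j)$, and $\by$ vanishes on these blocks. If $\cB=\Gamma$, the same is true for $d=p$, because share $p$ was erased. In both cases the Cauchy--Schwarz inequality gives the bound.

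Applying~\eqref{eq:flat} to $\bff(\cB)-\bR_d\bff(\cB)\in\mathcal{W}_d$ now yields
\begin{equation}\label{eq:almostflat}
\|\bff(\cB)\|_\infty\le\theta\|\bff(\cB)\|_1+2\tau .
\end{equation}
We claim that every branch satisfies
\begin{equation}\label{eq:branch}
\|\bff(\cB)\|_1\le2\tau\,\nu\,(1-\theta)^{-\nu},\qquad\nu=\nu(\cB).
\end{equation}
This is clear if $\nu=0$. Only finitely many branches have $\nu>0$, so we may use induction from the deepest of them upwards. If the top of $\cB$ is none of $z_1,\dots,z_n$, then $\bff(\cB)$ is the sum of $\bff$ over the child branches, and \eqref{eq:branch} follows from the triangle inequality.

Otherwise, all $z_j$ with $j\ge1$ at the top have the same value of $\sigma$, and so the same index $i_j$. Then $\bff(\cB)$ differs from the sum over the child branches in at most one coordinate, and these branches contain at most $\nu-1$ terms in total. By~\eqref{eq:almostflat} and the induction hypothesis,
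\[
(1-\theta)\|\bff(\cB)\|_1-2\tau\le\|\bff(\cB)\|_1-\|\bff(\cB)\|_\infty\le2\tau(\nu-1)(1-\theta)^{-(\nu-1)},
\]
which gives~\eqref{eq:branch}.

Finally, block $0$ shows that $\|\ba-\bff(\Gamma)\|_1\le\tau$. With~\eqref{eq:branch} for $\cB=\Gamma$, this gives $\|\ba\|_1\le(2H+1)(1-\theta)^{-H}\tau$.
\end{proof}

The bound in Lemma~\ref{lem:tree} does not depend on $Q$, which lets us use an arbitrarily fine net. We also need the following property of the coefficients.

\begin{lemma}\label{lem:typical}
For an admissible law and a fixed $L$, there are $\kappa\in(0,1]$ and $\kappa_1>0$ with the following property for all large $t$. Except with probability $e^{-\kappa_1t}$, a $t\times L$ matrix $\bG$ of independent samples has all entries in $[-\sqrt t,\sqrt t]$ and satisfies $\|\bG\bw\|_1\ge2\kappa t\|\bw\|$ for all $\bw\in\R^L$.
\end{lemma}
\begin{proof}
The bound on the entries fails with probability at most $2tLe^{-t/K}$. Take two distinct points $b,b'$ in the support of the law. The set $\{b,b'\}^L$ spans $\R^L$. So there is $h>0$ such that every unit vector $\bw$ has inner product at least $2h$ in modulus with one of its points. A row of $\bG$ lies within distance $h$ of each given point of this set with probability at least $2\omega$, for some $\omega>0$. By Hoeffding's inequality, each of these $2^L$ balls contains at least $\omega t$ rows, except with probability $2^Le^{-2\omega^2t}$. In that case $\|\bG\bw\|_1\ge h\omega t$ for every unit vector $\bw$.
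\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $t$ be a large constant, to be fixed at the end. The positive constants $\kappa_2$ and $C$ below depend only on the law, $L$ and $F$.

\textit{The net.} Let $\cK$ be the set of rational $t\times L$ matrices $\bP$ with entries in $[-\sqrt t,\sqrt t]$ and with $\|\bP\bw\|_1\ge\kappa t\|\bw\|$ for all $\bw$. Put $\Delta=2^{-t}$. Since $\cK$ is bounded, it contains matrices $\bP_1,\dots,\bP_Q$ such that every member of $\cK$ is within $\Delta$ of one of them. Let $\mathcal{W}_d$ be the column space of $\bP_d$, so that $\bR_d$ is rational. As $\|\bP_d\bw\|_\infty\le\sqrt{tL}\,\|\bw\|$, condition~\eqref{eq:flat} holds with
\[
\theta=\frac{\sqrt L}{\kappa\sqrt t}\le\frac12 .
\]

\textit{Rounding.} Choose a step function $a\mapsto\bar a$ with finitely many values and breakpoints, all rational, such that
\[
|\bar a|\le|a|,\qquad|\bar a-a|\le\frac{\kappa}{\sqrt L}\ \text{ for }|a|\le\sqrt t,\qquad
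\E(\bar a-a)^2\le\frac{\Delta^2}{tL(Q+1)} .
\]
Rounding towards zero on a sufficiently fine and wide grid has these properties. If $\bG$ has the properties in Lemma~\ref{lem:typical}, then its entrywise rounding $\bar\bG$ lies in $\cK$.

\textit{The dictionary.} Set $H=4tF$ and $s=1/(4H^2)$. Take an instance from Lemma~\ref{lem:pcp}, which fixes $q$, and then take $\cX$ from Lemma~\ref{lem:lift}. Define the dictionary and the planted support as in Section~\ref{sec:signs}, with $x_e\in\cX$ and the new vectors $\bpsi$. The net, the rounding and $\cX$ are fixed finite objects, so the dictionary can be built in polynomial time.

\textit{The reduction.} Draw $L$ rounded coefficients for each slot. For a test $e$, let $\bar\bG_e$ be the $t\times L$ matrix of rounded coefficients of its slots. Call $e$ \emph{typical} if $\bar\bG_e\in\cK$. In that case let $p(e)$ be the first index with $\|\bar\bG_e-\bP_{p(e)}\|\le\Delta$, and otherwise let $p(e)=1$. Draw the $x_e\in\cX$ independently and uniformly subject to $\sigma(x_e)=0$. On the rows of $e$, let $\by^\ell$ be
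\begin{equation}\label{eq:signal}
\sum_{i=1}^t(\bar\bG_e)_{i\ell}\,\bpsi(i,x_e)\quad\text{with share $p(e)$ erased.}
\end{equation}
Run the algorithm with the value of $\epsilon$ specified below. Accept if at least $3M/4$ tests are typical and the output meets both bounds of the theorem.

\textit{Satisfiable instances.} By Lemma~\ref{lem:lift}(i), the joint law of the rounded coefficients and the signals is unchanged if \eqref{eq:signal} uses the $x_e$ of the planted support. The signals then have the form~\eqref{eq:model}, where the noise consists of the rounding error and the erased blocks.

Let $\bG_e$ be the unrounded coefficient matrix of test $e$. On the rows of $e$, summed over all modalities, the rounding error has squared norm at most $(Q+1)\|\bar\bG_e-\bG_e\|^2$. The mean of this is at most $\Delta^2$. The erased blocks have norm $\|\bR_{p(e)}\bar\bG_e\|$. This is at most $\Delta$ for a typical test, because $\bR_p\bP_p=\mathbf{0}$, and at most $\|\bG_e\|$ for any test. By Lemma~\ref{lem:typical} and the Cauchy--Schwarz inequality, the expected noise energy per test is at most
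\[
4\Delta^2+2\big(\E\|\bG_e\|^4\big)^{1/2}e^{-\kappa_1t/2}\le e^{-2\kappa_2t}
\]
for large $t$, since $\E\|\bG_e\|^4=O(t^2)$.

Let $\epsilon$ be a rational number between $4\sqrt M\,e^{-\kappa_2t}$ and $5\sqrt M\,e^{-\kappa_2t}$. The noise exceeds its bound with probability at most $1/16$. On that event, replace it by any permitted noise that makes the signals rational. For each planted support this defines a valid input distribution, on which the algorithm succeeds with probability at least $1/2$. More than $M/4$ tests are atypical with probability at most $4e^{-\kappa_1t}\le1/16$. By admissibility, the total sampling error can also be made at most $1/16$. We therefore accept with probability at least $1/2-3/16>1/4$.

\textit{$s$-unsatisfiable instances.} Suppose that at least $3M/4$ tests are typical and that $|\cT|\le Fk$. By Lemma~\ref{lem:split}, at least $M/2$ tests are split, so at least $M/4$ are both split and typical. Lemma~\ref{lem:tree} applies to each of them in every modality, with $\|\ba\|_1\ge\kappa t$. Moreover,
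\[
(1-\theta)^H\ge e^{-2\theta H}=e^{-8F\sqrt{Lt}/\kappa}.
\]
Each such test thus contributes a residual of norm at least $e^{-C\sqrt t}$. Consequently, for every $\ell$,
\[
\|\br^\ell(\cT)\|\ge\tfrac12\sqrt M\,e^{-C\sqrt t}>5B\sqrt M\,e^{-\kappa_2t}\ge B\epsilon
\]
once $t$ is large enough. We fix such a $t$. The reduction then never accepts an $s$-unsatisfiable instance, and so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
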